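# A Logarithmic Law for the Multiple Correlation Coefficient without a Distributional Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple correlation coefficient of Yang, Zhou, Xu and Beyer is a function of the log-determinant of the correlation matrix. When the dimension $p$ and the sample size $n$ are comparable, the sample log-determinant has a bias of order $n$, while its standard deviation can stay bounded. Existing corrections reach the required accuracy by assuming independent components or an elliptical law. We show that no such model is needed. Assuming moment bounds on linear combinations of the variables, and allowing arbitrary dependence, we construct an estimator that (a) is computed from one concave program without tuning parameters, (b) removes the bias up to $o_p(1)$, (c) has an explicit limit law, in which the classical term $\log(1-p/n)$ becomes a regularized log-determinant of the fourth-moment operator, and (d) yields confidence intervals from the data alone. The results hold when $n$ exceeds an effective dimension by any fixed factor greater than one. This range is sharp: beyond it, no estimator can distinguish a coefficient near 0 from a coefficient near 1.

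## 1 Introduction

The determinant of a correlation matrix $V$ summarizes the linear dependence among $p$ variables while treating them symmetrically. Yang, Zhou, Xu and Beyer (2025) used it to define the coefficient $\psi=\{1-(\det V)^{2/p}\}^{1/2}$, and derived a bias correction and a confidence interval under an independent component model. They left other models open. The question matters because a correlation coefficient is usually computed when the form of the dependence is unknown.

The logarithmic law for Gaussian samples was studied by Jiang and Yang (2013), Cai, Liang and Zhou (2015), Jiang (2019) and Zhao (2026). Parolya, Heiny and Kurowicka (2024) treated linear transformations of independent components. Heiny and Parolya (2024) and Li, Liu, Xie and Zhou (2026) weakened the moment conditions for independent entries. Yin, Zheng and Zou (2023) covered a class of elliptical laws. The ordinary bootstrap can fail when $p$ is proportional to $n$ (El Karoui and Purdom, 2018), and the spectral bootstraps of Lopes, Blandino and Aue (2019) and Wang and Lopes (2023) again require an independent component or elliptical model. Without a model, Chang, Kuchibhotla and Rinaldo (2023) obtained inference on regression coefficients for $p=o(n^{2/3})$.

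Outside these models, even the leading term of the bias is unknown. For example, suppose that a Gaussian observation is replaced by zero with probability one half. Then $V$ is unchanged, but the leading bias becomes that of a sample of size $n/2$. Moreover, estimating the bias of $p^{-1}\log\det\hat V$ at the usual rate $n^{-1/2}$ is not enough. Its standard deviation is often of order $1/n$, so the bias must be found to within $o(1/n)$.

We achieve this accuracy under arbitrary dependence. The leading correction comes from a second determinant, that of an $n\times n$ correlation matrix indexed by the observations. The entrywise square of the same matrix supplies the remaining bias and the higher-order part of the variance. We impose no condition on the spectrum of $V$, and quadratic forms in the observations need not concentrate.

Several ingredients have precedents. Niu, Liao, Ling and Mahoney (2025) removed the bias of an inverted row sample using weights $1/(1-\text{leverage})$, computed from known population leverages. Our program produces related weights from the sample, and allows them to be negative. Correlation matrices with a prescribed null space were studied by Saunderson, Chandrasekaran, Parrilo and Willsky (2012). Our proof adds observations one at a time while moving a spectral shift, as in Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013). The shift is chosen to cancel the drift, as in the method of characteristics of von Soosten and Warzel (2019).

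Section 2 gives the estimator and the results. Section 3 works out three examples, and Section 4 discusses limitations. All proofs are in the supplementary material at the end.

## 2 Inference on the Multiple Correlation Coefficient

Subsection 2.1 fixes the setting, and Subsection 2.2 defines the estimator. Subsection 2.3 gives its limit law, and Subsection 2.4 gives confidence intervals. We write $|\cdot|$ for the norm of a vector, $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the Schatten norm, so that $\|\cdot\|_2$ is the Frobenius or Hilbert–Schmidt norm. The entrywise product is denoted by $\circ$.

### 2.1 Review of the coefficient

Let $x_1,\dots,x_n$ be independent with law $P$ on $\mathbb R^p$, mean $\mu$, nonsingular covariance matrix $\Sigma$ and correlation matrix $V$. Put
$$\ell=\log\det V,\qquad \psi=\Psi(\ell),\qquad \Psi(t)=\{1-e^{2\min(t,0)/p}\}^{1/2}.$$
For an observation $x$, write $z=\Sigma^{-1/2}(x-\mu)$ and $w=\operatorname{diag}(\Sigma)^{-1/2}(x-\mu)$. Let $\hat\Sigma$ be the sample covariance matrix with divisor $n$, let $\hat V$ be the sample correlation matrix, and let $\hat w_i=\operatorname{diag}(\hat\Sigma)^{-1/2}(x_i-\bar x)$.

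**Definition 1.** The effective dimension of $P$ is
$$p_*=\sup\{E(z^TBz)^2:\ B=B^T,\ \|B\|_2=1\}.$$

If every linear combination of the variables has kurtosis at most $\kappa$, then
$$p\le p_*\le \kappa(p+2)/3.$$
For the first inequality, take $B=I/\sqrt p$. For the second, average $E(u^Tz)^4\le\kappa|u|^4$ over $u\sim N(0,(B^2)^{1/2})$. For independent components with bounded fourth moments, $p_*=p+O(1)$.

Both $p$ and $P$ may depend on $n$. We make two assumptions, with constants independent of $n$.

**(A1)** For every $q\ge2$ there is $M_q$ such that $E|u^Tz|^q\le M_q$ for all unit vectors $u$.

**(A2)** For some $c_0>0$, we have $p\ge c_0n$ and $p_*\le(1-c_0)n$.

### 2.2 The proposed estimator

Let the columns of $Q$ be an orthonormal basis for the orthogonal complement of the column space of the matrix with rows $(1,x_i^T)$. For $v\in\mathbb R^n$, write $D_v=\operatorname{diag}(v)$ and
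$$J(v)=\log\det(Q^TD_vQ)+\sum_{i=1}^n(1-v_i).$$
We set $J(v)=-\infty$ unless $Q^TD_vQ$ is positive definite. The function $J$ is concave, and the coordinates of $v$ may be negative.

**Definition 2.** Let $\hat v$ maximize $J$, and put
$$\hat H=Q(Q^TD_{\hat v}Q)^{-1}Q^T,\qquad \hat N=\hat H\circ\hat H-I.$$
With $f_1(t)=\tfrac12\{2t-t^2-\log(1+t)-t/(1+t)\}$, define
$$\hat\ell=\log\det\hat V+J(\hat v)-\operatorname{tr}f_1(\hat N)-\frac pn-\frac1{2n^2}\sum_{i=1}^n\sum_{l=1}^p\hat w_{il}^4,\qquad \hat\psi=\Psi(\hat\ell).\tag{1}$$
If there is no unique maximizer, or a term is undefined, all these statistics are set to zero.

**Remark 1.** Stationarity gives $\hat H_{ii}=1$, so $\hat H$ is a correlation matrix that annihilates the data. It maximizes $\det(Q^THQ)$ among all such matrices $H$. Indeed,
$$\log\det(Q^THQ)+\log\det(Q^TD_{\hat v}Q)\le\operatorname{tr}(D_{\hat v}H)-(n-p-1)=0,$$
with equality at $\hat H$. The term $J(\hat v)$ removes the bias of order $n$, and the last three terms of (1) remove the bias of order one.

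### 2.3 Theoretical results

We first show that the upper bound in (A2) cannot be relaxed to $p_*\le(1+c_0)n$ for any $c_0>0$.

**Proposition 1.** Let $p/n\to c\in(0,1)$ and $K>1/c$. There is a class of laws satisfying (A1), all with $p_*=K(p+2)$, over which
$$\liminf_{n\to\infty}\ \inf_{\tilde\psi}\ \sup_P\ \Pr(|\tilde\psi-\psi|>t)\ge\tfrac12\qquad\text{for every }t<\tfrac12.$$

To describe the limit law, let $\mathbb L=L^2(nP)$, and let $\Pi$ be the projection onto the functions with mean zero. Define integral operators on $\mathbb L$ by the kernels
$$\mathsf S(x,x')=\frac{(1+z^Tz')^2}{n^2},\qquad \mathsf D(x,x')=\frac1{n^2}\sum_{l=1}^p(1+w_lw_l')^2.$$
The fourth-moment operator $\mathsf S$ is positive semidefinite. Its norm is $n^{-1}\sup_{\|B\|_2=1}E(y^TBy)^2$, where $y=(1,z^T)^T$, and so $\|\mathsf S\|=p_*/n+o(1)$. Put
$$\varphi(x)=\frac{|z|^2-|w|^2}{n},\qquad \mathsf A=\Pi(\mathsf S-\mathsf D)\Pi,$$
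and let $\sigma^2=\sigma_1^2+\sigma_2^2+\sigma_3^2$, where
$$\sigma_1^2=nE\varphi^2,\qquad \sigma_2^2=\tfrac12\|\mathsf A\|_2^2,\qquad \sigma_3^2=\operatorname{tr}\{-2\log(I-\mathsf S)-2\mathsf S-\mathsf S^2\}.$$
Under (A1) and (A2), $\sigma_2$ and $\sigma_3$ are bounded, and $\sigma_3$ is bounded away from zero.

**Theorem 1.** Assume (A1) and (A2). With probability tending to one, $J$ has a unique maximizer and (1) is well defined. Moreover,
$$\frac1{\sigma_3}\Big\{\hat\ell-\ell-\sum_i\varphi(x_i)+\sum_{i<j}\mathsf A(x_i,x_j)\Big\}\xrightarrow{d}N(0,1),\tag{2}$$
and $\hat\psi-\psi=O_p(n^{-1/2})$.

The theorem holds along every sequence of laws satisfying the assumptions, including sequences with $\psi\to0$ or $\psi\to1$. To obtain the full limit law, we add Lyapunov's condition for the linear term.

**(A3)** $nE\varphi^4/\sigma^4\to0$.

By (A1), this is automatic if $\sigma_1\ge n^\delta$ for some $\delta>0$.

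**Theorem 2.** Assume (A1)–(A3). Let $(\eta_\alpha)$ be an orthonormal basis of $\mathbb L$ with $\mathsf A\eta_\alpha=\lambda_\alpha\eta_\alpha$, and let $\xi_0,\xi_1,\dots$ be independent standard normal variables. The Lévy distance between the laws of $(\hat\ell-\ell)/\sigma$ and
$$\frac1\sigma\Big[\sum_{\alpha\ge1}\Big\{\langle\varphi,\eta_\alpha\rangle\xi_\alpha-\frac{\lambda_\alpha}2(\xi_\alpha^2-1)\Big\}+\sigma_3\xi_0\Big]\tag{3}$$
tends to zero. In particular, the limit is $N(0,1)$ if $\|\mathsf A\|/\sigma\to0$.

### 2.4 Statistical inference

Let $\Pi_n=I-11^T/n$, and put
$$\hat\varphi_i=1-\hat v_i-\frac{1+|\hat w_i|^2}{n},\qquad \hat D_{ij}=\frac1{n^2}\sum_l(1+\hat w_{il}\hat w_{jl})^2,\qquad \hat A=\Pi_n\{\hat N(I+\hat N)^{-1}-\hat D\}\Pi_n.$$
With $f_2(t)=2\log(1+t)-2t+t^2$, let $\hat\sigma^2$ be the positive part of
$$\sum_i\hat\varphi_i^2-\tfrac12\|\hat A\|_2^2+\operatorname{tr}f_2(\hat N).\tag{4}$$
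The first term acts as a jackknife variance. The other two correct the overcounting of higher-order terms by the jackknife, a phenomenon described by Efron and Stein (1981).

**Theorem 3.** Assume (A1)–(A3), and let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile.

(i) If $\|\mathsf A\|/\sigma\to0$, then $\hat\sigma/\sigma\xrightarrow{p}1$ and $(\hat\ell-\ell)/\hat\sigma\xrightarrow{d}N(0,1)$. Hence the interval
$$\big[\Psi(\hat\ell+z_{\alpha/2}\hat\sigma),\ \Psi(\hat\ell-z_{\alpha/2}\hat\sigma)\big]\tag{5}$$
has limiting coverage $1-\alpha$ when $\psi>0$, and at least $1-\alpha$ when $\psi=0$.

(ii) Without the condition on $\mathsf A$, the limiting coverage is at least $1-\alpha$ if $z_{\alpha/2}\hat\sigma$ is increased by any sequence tending to infinity. Also, $\operatorname{tr}\hat A^4-\operatorname{tr}\mathsf A^4\xrightarrow{p}0$.

Since $\|\mathsf A\|^4\le\operatorname{tr}\mathsf A^4\le C\|\mathsf A\|^2$, the last statement allows the condition in (i) to be assessed from the data. The interval also gives a test of $\psi=0$ that remains valid for variables that are uncorrelated but dependent.

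## 3 Examples

**Gaussian data.** Let $c=p/n$ and let $\|V\|$ be bounded. The operator $\mathsf S$ has one eigenvalue $c+o(1)$, and its other eigenvalues are $O(1/n)$. Also $\sigma_1^2=2\|V-I\|_2^2/n$ and $\sigma_2^2=c^2+o(1)$. Therefore
$$\sigma^2=2\|V-I\|_2^2/n-2\log(1-c)-2c+o(1).$$
This is the variance found by Jiang (2019) and Yang et al. (2025). Dropping the model thus costs no asymptotic precision relative to their correction.

**Independent components, elliptical laws and scale mixtures.** Assume (A1), and let $z=Rz_0$, where $R$ is independent of $z_0$ and $ER^2=1$. Let $z_0$ be uniform on the sphere of radius $\sqrt p$, or have independent standardized components with fourth moments bounded away from one. Then $p_*=pER^4+O(1)$. Under (A2), Theorem 3(i) applies for every $V$.

To see this, note that $n\varphi$ is a quadratic form in $z$ whose matrix has the spectrum of $I-V$. The usual moment bounds for quadratic forms give $\sigma_1^2\asymp\|V-I\|_2^2/n$ and $nE\varphi^4\le C\sigma_1^4/n$, so (A3) holds. Next,
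$$n^2\mathsf A(x,x')=\langle zz^T-I,z'z'^T-I\rangle-\langle w\circ w-1,w'\circ w'-1\rangle+2z^Tz'-2w^Tw'.$$
The radial term $p(R^2-1)(R'^2-1)$ cancels between the first two inner products. The nonradial parts have covariance operators of norm at most $C\|V\|$, whence $\|\mathsf A\|\le C(\|V\|/n)^{1/2}$. If $\|V\|\le n^{3/4}$, then $\|\mathsf A\|\to0$. Otherwise $\sigma\to\infty$.

**A nonnormal limit.** Let $B$ be block diagonal, with $2\times2$ blocks having zero diagonal and off-diagonal entries $\rho\in(0,1)$. Let $P$ be the equal mixture of $N(0,I+B)$ and $N(0,I-B)$. Then $V=I$, $\varphi=0$ and $p_*=p+O(1)$, but
$$\|\mathsf A\|\ge \frac{E(x^TBx)^2}{n\|B\|_2^2}\ge\frac{\rho^2p}{n}.$$
The chi-square terms in (3) therefore cannot be omitted in general.

## 4 Concluding Remarks

The bias and the variance of a large sample log-determinant can be recovered from the sample without a model for the dependence. The boundary $p<n$ of the independent component theory becomes $p_*<n$.

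Assumption (A1) requires moments of all orders, whereas Yang et al. (2025) assume four moments within their model. We have not determined the least number of moments needed. The critical case $p_*/n\to1$ is also open. Finally, the results are asymptotic, and we have not studied (5) numerically.

## Supplementary Material: Proofs

### S1 Conventions

Put $d=p+1$, $a(x)=n^{-1/2}(1,z^T)^T$ and $a_k=a(x_k)$, so that $Eaa^T=I/n$. Let $E_k$ denote expectation given $x_1,\dots,x_{k-1}$. A quantity with index $k$ is *predictable* if it depends only on these observations.

For random $X$, we write $X=O(b)$ if $E|X|^q\le C_qb^q$ for every $q$. We write $X\prec b$ if $X=O(n^\epsilon b)$ for every $\epsilon>0$. All bounds are uniform in their indices. A maximum of polynomially many variables that are $\prec b$ is again $\prec b$.

We write $X\approx Y$ if the norm of $X-Y$ is $\prec n^{-1/5}$, using the Hilbert–Schmidt norm for operators. We write $X\simeq Y$ for the same bound in operator norm.

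Pointwise bounds on functions and kernels refer to their values at new independent draws from $P$. Thus a kernel that is $O(1/n)$ pointwise has Hilbert–Schmidt norm $O(1)$. We use four facts.

**(F1)** By (A1) and the spectral decomposition, $u^Ta=O(|u|n^{-1/2})$ and $a^TBa=O(\|B\|_1/n)$. The kernels $\mathsf S$ and $\mathsf D$ are $O(1/n)$ pointwise.

**(F2)** For martingale differences $X_k$ in a Hilbert space or in the Schatten class of order four, and for $q\ge2$,
$$\Big(E\Big\|\sum X_k\Big\|^q\Big)^{2/q}\le C_q\sum(E\|X_k\|^q)^{2/q},$$
in the norm of that space. This holds because these spaces are 2-uniformly smooth (Tomczak-Jaegermann, 1974; Pisier, 1975). In particular, a sum of $n$ adapted terms of Hilbert norm $\prec1/n$ is $\approx$ the sum of their conditional means.

**(F3)** We have $\|XY\|_2\le\|X\|\|Y\|_2$. Consequently, among operators of Hilbert–Schmidt norm $\prec1$, replacing a factor $X$ by $X'\simeq X$ preserves, up to $\approx$, any product of at least two factors and any trace of at least three.

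**(F4)** Let $\nu_k=\delta_{x_k}-P$. Write $\langle f,\nu_k\rangle=f(x_k)-\int f\,dP$, and define $\mathsf C\nu_k$ in the same way in the second argument of a kernel. For predictable $f$ and $\mathsf C$, these are martingale differences with
$$E_k\langle f,\nu_k\rangle^2=|\Pi f|^2/n,\qquad E_k|\mathsf C\nu_k|^2=\|\mathsf C\Pi\|_2^2/n.$$

Let $\mathbf 1=n^{-1/2}$ be the unit constant in $\mathbb L$. For $0\le t\le1$, put
$$\mathsf R_t=\mathsf S(I-t\mathsf S)^{-1},\qquad m(t)=4\int_0^t\operatorname{tr}\mathsf R_y^3\,dy=2(\operatorname{tr}\mathsf R_t^2-\operatorname{tr}\mathsf S^2).$$
Then $d\mathsf R_t/dt=\mathsf R_t^2$, and $\|\mathsf R_t\|\le2/c_0$ for large $n$. Since $\mathsf R_t=\mathsf S+t\mathsf S(I-t\mathsf S)^{-1}\mathsf S$, its kernel is $O(1/n)$ pointwise.

The proof constructs an approximate maximizer $v^0$ of $J$ sequentially, using the unknown $\mu$ and $\Sigma$. One Newton step from $v^0$ then determines the maximum up to $o_p(1)$.

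### S2 A sequential choice of weights

Let $Z_k$ have rows $a_1^T,\dots,a_k^T$, and let
$$\mathcal B(k,r)=\begin{pmatrix}\operatorname{diag}(v_1^0,\dots,v_k^0)&Z_k\\ Z_k^T&-rI_d\end{pmatrix}.$$
Let $\mathcal G_k$ and $\bar{\mathcal G}_k$ be the inverses of $\mathcal B(k,1-k/n)$ and $\mathcal B(k-1,1-k/n)$. Pad both to size $n+d$, with zeros for the unused observations. Denote their lower right blocks by $-G_k$ and $-\bar G_k$. Let $\Phi_k$ consist of the last $d$ columns of $\bar{\mathcal G}_k$. Choose
$$v_k^0=1-a_k^T\bar G_ka_k,\qquad u_k=\Phi_ka_k.$$
With this choice, the Schur complement created by the new row equals one. The Woodbury and block inversion formulas give $I+\bar G_k/n=(I-G_{k-1}/n)^{-1}$ and
$$\bar{\mathcal G}_k=\mathcal G_{k-1}-\gamma_k,\qquad \mathcal G_k=\bar{\mathcal G}_k+(e_k-u_k)(e_k-u_k)^T,\tag{6}$$
where
$$\gamma_k=E_ku_ku_k^T-\gamma_k',\qquad \gamma_k'=n^{-2}\Phi_kG_{k-1}\Phi_k^T.$$

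It is useful to treat sample indices and population points together. Let $\mathbb X$ be the disjoint union of $\{1,\dots,n\}$, with counting measure, and $\mathbb R^p$, with measure $nP$. Identify $i$ with $e_i$ and $x$ with $(0,a(x))$. A vector $u\in\mathbb R^{n+d}$ then defines a function $u(s)=s^Tu$, and this map is an isometry into $L^2(\mathbb X)$. A matrix $\mathcal G$ defines a kernel $\mathcal G(s,s')=s^T\mathcal Gs'$ with the same Schatten norms.

Let $\mathcal K_k(s,s')=\mathcal G_k(s,s')^2$. Denote its population block by $\mathsf K_k:\mathbb L\to\mathbb L$ and its mixed block by $\mathsf F_k:\mathbb L\to\mathbb R^n$. Note that $\mathsf K_0=\mathsf S$. Bars indicate the same objects formed from $\bar{\mathcal G}_k$. Put
$$W_{ik}=u_k(i)^2=\bar{\mathsf F}_k(i,x_k),\qquad \chi_k(x)=u_k(x)^2=\bar{\mathsf K}_k(x,x_k).$$
The matrix $W$ is strictly upper triangular. Let $W_k$ keep its first $k$ columns and be zero elsewhere. Let $\mathsf X_k:\mathbb R^n\to\mathbb L$ send $e_j$ to $\chi_j$ for $j\le k$, and to zero for $j>k$.

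Let $\tau$ be the first $k\le n$ at which one of the following conditions fails, with $\tau=\infty$ if there is none:
$$\|\mathsf K_k\|\le3/c_0,\qquad n^{-1}\|\mathcal G_k\|_2^2+\|W_k\|_2^2\le\sqrt{\log n},\qquad \|\mathcal G_k\|_4\le n^{3/10}.\tag{7}$$
Since $\operatorname{tr}G_k^2=n\langle\mathbf 1,\mathsf K_k\mathbf 1\rangle$, step $k$ is well defined for $k\le\tau$, and then $\operatorname{tr}\bar G_k^2\le Cn$. All processes are frozen after $\tau$, and all sums over steps stop there. Identities and comparisons at step $k$ are understood on the predictable event $\{k\le\tau\}$.

**Lemma 1.** Let $s,s'$ be sample indices or independent population points.

(a) We have $|\Phi_k^Ts|=O(1)$. Hence $u_k(s)=O(n^{-1/2})$, $\gamma_k(s,s')=O(1/n)$ and $\gamma_k'(s,s')=O(n^{-17/10})$.

(b) We have $\mathcal G_k(s,s')=O(n^{-1/2})$, except that $\mathcal G_k(i,i)=1\{i\le k\wedge\tau\}+O(n^{-1/2})$. If $j\le k$ and any sample indices among $s,s'$ are at most $j$, then
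$$\mathcal G_k(s,s')-\mathcal G_j(s,s')=O(\sqrt{k-j}/n).$$
The last bound also holds for $s=s'=x$.

(c) The probability that $\tau\le n$ and the second or third condition in (7) fails at $\tau$ tends to zero.

*Proof.* Let $f_k$ be the last $d$ coordinates of $\mathcal G_ks$. Then $\Phi_k^Ts=(I+\bar G_k/n)f_{k-1}$. For $s\ne k$,
$$f_k-f_{k-1}=\bar G_kf_{k-1}/n-\bar G_ka_ka_k^T\Phi_k^Ts.$$
The conditional mean is $-\bar G_k^2f_{k-1}/n^2$, which has norm at most $C|f_{k-1}|/n$. By (F1), each conditional $L^q$ norm of the increment is at most $C_q|f_{k-1}|n^{-1/2}$. Taylor's formula therefore gives
$$E_k|f_k|^q\le(1+C_q/n)|f_{k-1}|^q.$$
The initial value is $f_0=-a(x)$ if $s=x$, and $f_i=\bar G_ia_i$ if $s=i$. Both are $O(1)$, which proves (a).

By (6), an existing entry changes at each step by a martingale difference of size $O(1/n)$, plus $\gamma_k'(s,s')$. A new entry starts at $1$ on the diagonal and at $-u_k(s)$ elsewhere. Also $\mathcal G_0(x,x')=-a(x)^Ta(x')=O(n^{-1/2})$. Now (F2) proves (b).

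These bounds show that $n^{-1}\|\mathcal G_k\|_2^2+\|W_k\|_2^2$ has bounded expectation at $k=n\wedge\tau$. Markov's inequality handles the second condition.

For the third, write $\mathcal G=\mathcal G_{k-1}$ and $X=\mathcal G_k-\mathcal G$. Expanding the fourth power and applying Cauchy–Schwarz gives
$$\operatorname{tr}(\mathcal G+X)^4\le\operatorname{tr}\mathcal G^4+4\operatorname{tr}\mathcal G^3X+8\operatorname{tr}\mathcal G^2X^2+3\operatorname{tr}X^4.$$
Since $\mathcal Ge_k=0$, we have $E_k\operatorname{tr}\mathcal G^3X=\operatorname{tr}\mathcal G^3\gamma_k'$. Both this term and $\operatorname{tr}\mathcal G^2\gamma_k^2$ are at most $Cn^{-2}\|\mathcal G\|^2\operatorname{tr}\mathcal G^4$. By (F1) and (7),
$$E_k|e_k-u_k|^2|\mathcal Gu_k|^2\le Cn^{-1}\sqrt{\log n}\,\operatorname{tr}\mathcal G^4,\qquad E_k\operatorname{tr}X^4\le C\log^2n.$$
Thus $E_k\operatorname{tr}\mathcal G_k^4\le(1+Cn^{-1}\sqrt{\log n})\operatorname{tr}\mathcal G^4+C\log^2n$. Iterating gives $E\operatorname{tr}\mathcal G_{n\wedge\tau}^4\le n^{1+o(1)}$, and Markov's inequality completes the proof. ∎

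### S3 The squared kernel

Define a kernel-valued martingale $\mathcal M_k$, starting at zero, by the increments
$$\Delta\mathcal M_k(s,s')=2\mathcal G_{k-1}(s,s')\{u_k(s)u_k(s')-E_ku_k(s)u_k(s')\}.$$
Let $\mathsf M_k$ and $\mathsf M_k'$ be its population and mixed blocks. By Lemma 1 and (F2), both are $O(1/n)$ pointwise. Lemma 1 also gives $\bar{\mathcal K}_k\approx\mathcal K_{k-1}$. Let $H$ be the upper left block of $\mathcal G_n$.

**Lemma 2.** We have $\Pr(\tau>n)\to1$ and $\mathcal M_k\simeq0$. Moreover,
$$\mathsf F_k\approx(I+W)\mathsf X_k^*+\mathsf M_k',\qquad \mathsf K_k\approx\mathsf S+\mathsf X_k\mathsf X_k^*+\mathsf M_k\approx\mathsf R_{k/n}+\mathsf M_k.\tag{8}$$
On $\{\tau>n\}$, we also have $H\circ H\simeq(I+W)(I+W)^T$.

*Proof.* Consider the map that sends $y\in\mathbb R^{n+d}$ to the function $u_k(s)y(s)$. By (F1), its squared norm is at most
$$\theta_k=\max_iu_k(i)^2+C|\bar G_ka_k|^2/n\prec1/n.$$
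For any matrix $B$, the kernel $u_k(s)B(s,s')u_k(s')$ therefore has Schatten $r$-norm at most $\theta_k\|B\|_r$. Taking $B=\mathcal G_{k-1}$ gives $\|\Delta\mathcal M_k\|_4\prec n^{-7/10}$. By (F2), $\mathcal M_k\simeq0$.

Put $\omega_k(s)=1\{s=k\}+u_k(s)^2$. Squaring (6) pointwise gives
$$\mathcal K_k-\mathcal K_{k-1}=\omega_k\otimes\omega_k+\Delta\mathcal M_k+2\mathcal G_{k-1}\circ\gamma_k'-2\gamma_k\circ(u_k\otimes u_k)+\gamma_k\circ\gamma_k.$$
By Lemma 1, the third term has Hilbert–Schmidt norm $O(n^{-6/5})$. Next,
$$\|\gamma_k\|_2+\|E_ku_ku_k^T\|_2\le C\|\mathcal G_{k-1}\|_4^2/n\le Cn^{-2/5}.\tag{9}$$
The bound involving $\theta_k$ shows that the fourth term has norm $\prec n^{-7/5}$. The same holds for the fifth, after substituting $\gamma_k=E_ku_k\otimes u_k-\gamma_k'$ in one factor. Summing,
$$\mathcal K_k\approx\mathsf S+\sum_{j\le k}\omega_j\otimes\omega_j+\mathcal M_k.$$
The blocks of this relation give the assertion about $H$ and the first two relations in (8).

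Since $E_j\chi_j\otimes\chi_j=\bar{\mathsf K}_j^2/n$, fact (F2) yields
$$\mathsf K_k\approx\mathsf S+\frac1n\sum_{j<k}\mathsf K_j^2+\mathsf M_k.$$
The norms of $\mathsf K_j$ for $j<\tau$ and of $\mathsf R_t$ are bounded by a constant. Gronwall's inequality gives $\mathsf K_k\simeq\mathsf R_{k/n}$, uniformly for $k\le n\wedge\tau$. The first condition in (7) thus fails with vanishing probability, and Lemma 1(c) gives $\Pr(\tau>n)\to1$. Finally, (F3) gives $\mathsf K_j^2\approx\mathsf R_{j/n}^2$, which proves the last relation in (8). ∎

Although $\mathsf M_k$ is small in operator norm, its Hilbert–Schmidt norm does not vanish. It is the source of the variance $\sigma_3^2$.

**Lemma 3.** Let $t=k/n$.

(a) If the kernels $\mathsf C_j$ are predictable and $\prec1/n$ pointwise, then $\sum_{j\le k}\langle\mathsf C_j,\Delta\mathcal M_j\rangle\approx0$.

(b) $\|\mathsf M_k\|_2^2\approx m(t)$ and $\|\mathsf K_k\|_2^2\approx\operatorname{tr}\mathsf R_t^2+m(t)$.

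(c) $\|\mathsf X_k^*+\mathsf M_k'\|_2^2\approx\int_0^t\{\operatorname{tr}\mathsf R_y^2+m(y)+4y\operatorname{tr}\mathsf R_y^3\}\,dy$.

*Proof.* The $j$th term in (a) is the centered version of $2a_j^T\Phi_j^TB\Phi_ja_j$, where $B$ is the compression of $\mathsf C_j\circ\mathcal G_{j-1}$ to $\mathbb R^{n+d}$. We have $\|B\|_2\prec n^{-1/2}$, so
$$\|\Phi_j^TB\Phi_j\|_1\le\|\Phi_j\|_4^2\|B\|_2\prec n^{1/10}.$$
By (F1), the term is $\prec n^{-9/10}$. Now (F2) proves (a).

From the definition of $\Delta\mathcal M_j$,
$$nE_j\|\Delta\mathsf M_j\|_2^2\approx4\operatorname{tr}(\mathsf K_{j-1}\bar{\mathsf K}_j^2),\qquad nE_j\|\Delta\mathsf M_j'\|_2^2\approx4\operatorname{tr}(\mathsf F_{j-1}^*\bar{\mathsf F}_j\bar{\mathsf K}_j).\tag{10}$$
The omitted terms come from the centering, and are $\prec n^{-4/5}$ by (9) and Lemma 1(b).

Expand $\|\mathsf M_k\|_2^2$ in its increments. The cross terms are $\approx0$ by (a). By (F2), (F3) and (10), the squares sum to $m(t)$, up to $\approx$. Part (a) also gives $\langle\mathsf R_t,\mathsf M_k\rangle\approx0$. With (8), this proves (b).

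For (c), put $\tilde{\mathsf F}_k=(I+W)\mathsf X_k^*\simeq\mathsf F_k$ and $\mathsf L_k=\tilde{\mathsf F}_k^*\tilde{\mathsf F}_k$. The increment of $\tilde{\mathsf F}_k$ is $(e_k+We_k)\otimes\chi_k$, and $\tilde{\mathsf F}_{k-1}^*e_k=0$. The increment of $\mathsf L_k$ is therefore
$$(\tilde{\mathsf F}_{k-1}^*We_k)\otimes\chi_k+\chi_k\otimes(\tilde{\mathsf F}_{k-1}^*We_k)+(1+|We_k|^2)\chi_k\otimes\chi_k.$$
Its norm is $\prec1/n$. By (F2) and (F3),
$$\mathsf L_k\approx\frac1n\sum_{j<k}(\mathsf L_j\mathsf R_{j/n}+\mathsf R_{j/n}\mathsf L_j+\mathsf R_{j/n}^2).$$
The corresponding differential equation has solution $t\mathsf R_t^2$, so Gronwall's inequality gives $\mathsf L_k\approx t\mathsf R_t^2$. The second trace in (10) is thus $\approx(j/n)\operatorname{tr}\mathsf R_{j/n}^3$.

At step $j$, the operator $\mathsf X^*+\mathsf M'$ gains the row $\chi_j$, and its old rows change by $\Delta\mathsf M_j'$. By (a), its squared norm at step $k$ is $\approx\sum_{j\le k}(|\chi_j|^2+\|\Delta\mathsf M_j'\|_2^2)$. Since $E_j|\chi_j|^2=\|\bar{\mathsf K}_j\|_2^2/n$, part (c) follows from (b), (10) and (F2). ∎

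### S4 The maximum of the program

Work on $\{\tau>n\}$. Each new row adds one positive eigenvalue to $\mathcal B$ and leaves its determinant unchanged. Each decrease of $r$ preserves the inertia and multiplies the determinant by $\det(I-G_{k-1}/n)$. Hence $\mathcal B(n,0)$ has $n$ positive and $d$ negative eigenvalues.

It follows that $Z_n$ has rank $d$, that $Q^TD_{v^0}Q$ is positive definite, and that $H=Q(Q^TD_{v^0}Q)^{-1}Q^T$. Furthermore,
$$|\det\mathcal B(n,0)|=\det(Z_n^TZ_n)\det(Q^TD_{v^0}Q),\qquad \det(Z_n^TZ_n)=\det\hat\Sigma/\det\Sigma.$$
Therefore
$$\log\det\hat\Sigma-\log\det\Sigma+J(v^0)=\sum_k\{a_k^T\bar G_ka_k-\log\det(I+\bar G_k/n)\}.\tag{11}$$

Put $U=(I+W)^{-1}$. If $(I+W)^Ty=b$, then
$$\sum_{i\le k}y_i^2\le(1+2|We_k|^2)\sum_{i<k}y_i^2+2b_k^2.$$
Thus $\|U\|^2\le2\exp(2\|W\|_2^2)$, so $\|U\|$ is both $O_p(1)$ and $\prec1$. The same argument applies to $(I+W_{k-1})^{-1}$ for $k\le\tau$.

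Let $g_i=H_{ii}-1$, let $\Gamma=H\circ H$, and let $N$ be the off-diagonal part of $\Gamma$. For quantities involving $\Gamma^{-1}$, $\hat v$ or $\hat w_i$, our order symbols are understood on an event whose probability tends to one.

**Lemma 4.** With probability tending to one, $J$ has a unique maximizer, and
$$J(\hat v)-J(v^0)\approx\tfrac12|Ug|^2,\qquad \hat v-v^0\approx\Gamma^{-1}g\approx U^TUg,\qquad \hat N\approx N.$$
The coordinates of $\Gamma^{-1}g$ are $\prec n^{-1/2}$. Both $\|\hat N\|_2$ and $\|(I+\hat N)^{-1}\|$ are $O_p(1)$.

*Proof.* By Lemma 2, $\Gamma$ is invertible and $\Gamma^{-1}\simeq U^TU$. Put $h^*=\Gamma^{-1}g$, so that $|h^*|\prec1$. The equation
$$H_{ii}^2h_i^*=g_i-\sum_{j\ne i}H_{ij}^2h_j^*$$
and Lemma 1 give $h_i^*\prec n^{-1/2}$.

For $h\in\mathbb R^n$, let $\Xi_h=H^{1/2}D_hH^{1/2}$, and put $\Xi=\Xi_{h^*}$. Then $\|\Xi_h\|_2^2=h^T\Gamma h$. In particular $\|\Xi\|_2\prec1$, while $\|\Xi\|\le\|H\|\max_i|h_i^*|\prec n^{-1/5}$.

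Let $\varrho(t)=t-\log(1+t)$. Since $g^Th=\operatorname{tr}\Xi\Xi_h$,
$$\begin{aligned}J(v^0+h)-J(v^0)&=\log\det(I+\Xi_h)-\operatorname{tr}\Xi_h+\operatorname{tr}\Xi\Xi_h\\&=\operatorname{tr}\varrho(-\Xi)-\operatorname{tr}\varrho\{(I-\Xi)^{1/2}(I+\Xi_h)(I-\Xi)^{1/2}-I\}.\end{aligned}$$
The last trace is nonnegative, strictly convex and coercive in $h$. Hence a unique maximizer $\hat h$ exists. At $h^*$, that trace equals $\operatorname{tr}\varrho(-\Xi^2)\prec n^{-2/5}$, and at $\hat h$ it is no larger. Consequently $\Xi_{\hat h}\approx\Xi$ and $\hat h\approx h^*$. The maximal gain is $\approx\operatorname{tr}\varrho(-\Xi)\approx\frac12g^T\Gamma^{-1}g$.

Next, $\hat H-H=H^{1/2}BH^{1/2}$ with $B=(I+\Xi_{\hat h})^{-1}-I$. Here $\|B\|_2\prec1$ and $B\simeq0$. Thus $\|\hat H-H\|_2\prec n^{3/10}$, and the off-diagonal part of $H\circ(\hat H-H)$ is $\approx0$.

For $y_i=H^{1/2}e_i$ and any matrix $C$, we have $\sum_i(y_i^TCy_i)^2\le\|\Gamma\|\|C\|_2^2$. Applying this twice gives
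$$\sum_{i,j}(y_i^TBy_j)^4\le\|\Gamma\|^2\|B^2\|_2^2\prec n^{-2/5}.$$
Hence $\hat N\approx N$. The remaining claims follow from $\|N\|_2=O(1)$ and $I+N\simeq\Gamma$. ∎

**Lemma 5.** Let $T=-\sum_{j<k}\langle\mathsf M_{j-1}\nu_j,\nu_k\rangle$ and
$$\beta=\tfrac14\operatorname{tr}\mathsf S^2+\sum_{j\ge3}\Big(1-\frac1{2j}\Big)\operatorname{tr}\mathsf S^j.$$
Then
$$\log\det\hat\Sigma+J(\hat v)-\log\det\Sigma=\frac1n\sum_i(|z_i|^2-p)-\sum_{j<k}\langle\mathsf S\nu_j,\nu_k\rangle+T+\beta+\frac p{2n}+o_p(1).$$

*Proof.* Put $Y_k(x)=a(x)^T(I-G_k)a(x)$. The diagonal entries of (6), together with the bound on $\gamma_k'$, give
$$Y_k\approx\sum_{j\le k}\bar{\mathsf K}_j\nu_j,\qquad g\approx\sum_{j\le n}\bar{\mathsf F}_j\nu_j.$$
Define $\mathsf B_j=U\bar{\mathsf F}_j$ and $b_k=\sum_{j\le k}\mathsf B_j\nu_j$. Only the first $j-1$ rows of $\bar{\mathsf F}_j$ are nonzero, and $U$ is upper triangular. Hence $\mathsf B_j=(I+W_{j-1})^{-1}\bar{\mathsf F}_j$ is predictable, and its nonzero rows are also among the first $j-1$. By (8) and $U-I=-UW$,
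$$\mathsf B_j\approx\mathsf X_{j-1}^*+\mathsf M_{j-1}',\qquad \bar{\mathsf K}_j-\mathsf X_{j-1}\mathsf B_j\approx\mathsf S+\mathsf M_{j-1}.\tag{12}$$

Put $\Omega_k=Y_k-\mathsf B_{k+1}^*b_k$. We have
$$\mathsf B_{k+1}^*b_k\approx\mathsf X_kb_k=\sum_{j\le k}\mathsf X_{j-1}\mathsf B_j\nu_j.$$
By (12) and (F4), uniformly in $k$,
$$E\Big|\Omega_k-\sum_{j\le k}(\mathsf S+\mathsf M_{j-1})\nu_j\Big|^21\{k<\tau\}\to0.\tag{13}$$

Now $Ug\approx b_n$, and
$$\tfrac12|b_n|^2=\sum_k\langle\mathsf B_k^*b_{k-1},\nu_k\rangle+\tfrac12\sum_k|\mathsf B_k\nu_k|^2.$$
Expand the logarithm in (11) to second order, and apply Lemma 4 and (F2). Up to $o_p(1)$, the left side of the lemma equals
$$\frac1n\sum_i(|z_i|^2-p)-\sum_k\langle\Omega_{k-1},\nu_k\rangle+\frac1{2n}\sum_k\Big\{\frac{\operatorname{tr}\bar G_k^2}n+\|\mathsf B_k\|_2^2-|\mathsf B_k\mathbf 1|^2\Big\}.$$
By (13) and (F4), the second term gives the double sum and $T$.

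For the last term, (8) and (12) give
$$|\mathsf B_k\mathbf 1|^2\approx\langle\mathbf 1,(\bar{\mathsf K}_k-\mathsf S)\mathbf 1\rangle=(\operatorname{tr}\bar G_k^2-d)/n.$$
By Lemma 3(c), that term is therefore
$$\frac d{2n}+\frac12\int_0^1(1-y)\{3\operatorname{tr}\mathsf R_y^2-2\operatorname{tr}\mathsf S^2+4y\operatorname{tr}\mathsf R_y^3\}\,dy+o_p(1).$$
Expansion in powers of $\mathsf S$ shows that the integral term equals $\beta$. ∎

### S5 Estimation of the operator traces

Let $n_1=\lfloor n^{9/10}\rfloor$, $n_0=n-n_1$, $\mathcal I=\{n_0+1,\dots,n\}$ and $\delta=(n_1/n)^{1/2}$. The observations in $\mathcal I$ are independent of the first $n_0$ steps. By exchangeability, they also represent the whole sample.

**Lemma 6.** If $f$ is analytic on $(-1,\infty)$ and $f(t)=\alpha t^2+O(t^3)$ at zero, then
$$\operatorname{tr}f(\hat N)=\operatorname{tr}f(\mathsf R_1)+\alpha m(1)+o_p(1).$$
Moreover, $\|\hat A\|_2^2=\|\mathsf A\|_2^2+m(1)+o_p(1)$ and $\operatorname{tr}\hat A^4=\operatorname{tr}\mathsf A^4+o_p(1)$.

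*Proof.* Pair the matrices $\hat N$, $\hat D$ and $I-\Pi_n$ with the operators $\mathsf K=\mathsf K_{n_0}$, $\mathsf D$ and $I-\Pi$, respectively. We claim that, for any fixed $r\ge2$ and any such pairs $(C_j,\mathsf C_j)$,
$$\operatorname{tr}(C_1\cdots C_r)=\operatorname{tr}(\mathsf C_1\cdots\mathsf C_r)+o_p(1).\tag{14}$$

Truncate the matrix entries at $n^{-1+\epsilon}$, with $\epsilon$ small depending on $r$. By Lemmas 1 and 4, each matrix changes by $\approx0$. The truncated matrices are equivariant under permutations of the sample, and their trace is an average over $r$-tuples of terms bounded by $n^{r\epsilon}$. By exchangeability, we may treat $\mathcal I$ as a uniformly random subset. A variance calculation shows that the average over tuples from $\mathcal I$ differs from the full average by $O_p(n^{r\epsilon}n_1^{-1/2})$.

For $i<j$ in $\mathcal I$, apply Lemma 1(b) over the steps from $n_0$ to $i$, from $i$ to $j$, and from $j$ to $n$. This gives
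$$H_{ij}=\mathcal G_{n_0}(x_i,x_j)+O(\delta n^{-1/2}),\qquad N_{ij}=\mathsf K(x_i,x_j)+O(\delta/n).$$
Also $\hat D_{ij}-\mathsf D(x_i,x_j)\prec n^{-3/2}$. After multiplication by $n/n_1$, each submatrix indexed by $\mathcal I$ is thus within $o_p(1)$, in Frobenius norm, of the corresponding sampled kernel with zero diagonal. These rescaled kernels have Frobenius norm $O_p(1)$. Given the first $n_0$ observations, a second variance calculation shows that the trace of their product is $\operatorname{tr}(\mathsf C_1\cdots\mathsf C_r)+o_p(1)$. This proves (14).

By (F3), $\operatorname{tr}\mathsf K^r=\operatorname{tr}\mathsf R_1^r+o_p(1)$ for $r\ge3$. For $r=2$, Lemma 3(b) adds $m(1)$. Lemma 4 confines the spectrum of $\hat N$, in probability, to a compact subset of $(-1,\infty)$ and bounds $\|\hat N\|_2$. Uniform polynomial approximation of $\{f(t)-\alpha t^2\}/t^3$ proves the first assertion.

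In the same way, (14) lets us replace $\hat A$ by $\Pi\{\mathsf K(I+\mathsf K)^{-1}-\mathsf D\}\Pi$ in the other two assertions. By (8) and (F3), in Hilbert–Schmidt norm,
$$\mathsf K(I+\mathsf K)^{-1}=\mathsf K-\mathsf K(I+\mathsf K)^{-1}\mathsf K=\mathsf S+\mathsf M_{n_0}+o_p(1).$$
Since $\mathsf M_{n_0}\simeq0$ and $I-\Pi$ has rank one, the replacement equals $\mathsf A+\mathsf M_{n_0}+o_p(1)$. Lemma 3(a,b) and (F3) finish the proof. ∎

### S6 A martingale central limit theorem

**Lemma 7.** Let $\varphi_0$ be a deterministic centered function with $|\varphi_0|\le C$ in $\mathbb L$ and $nE\varphi_0^4\to0$. Let $\mathsf A_0=\Pi\mathsf A_0\Pi$ be a deterministic symmetric kernel that is $\prec1/n$ pointwise, with $\|\mathsf A_0\|_2\le C$ and $\|\mathsf A_0\|\to0$. For fixed real $\rho$, put
$$\mathsf C_j=\mathsf A_0+\rho\mathsf M_{j-1},\qquad \Theta_k=\sum_{j\le k}\mathsf C_j\nu_j.$$
Then, in $L^1$ and uniformly in $k$,
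$$\langle\varphi_0,\Theta_k\rangle\to0,\qquad \langle\mathbf 1,\Theta_k\rangle^2\to0,\qquad |\Theta_k|^2-\frac kn\|\mathsf A_0\|_2^2-\rho^2\int_0^{k/n}m\to0.\tag{15}$$
The sum $\sum_k\langle\varphi_0-\Theta_{k-1},\nu_k\rangle$ is asymptotically centered normal with variance $|\varphi_0|^2+\frac12\|\mathsf A_0\|_2^2+\rho^2\sigma_3^2$.

*Proof.* For deterministic $f$, fact (F4) gives $E\langle f,\Theta_k\rangle^2\le|f|^2\max_jE\|\mathsf C_j\|^2$. This proves the first two limits. Next,
$$|\Theta_k|^2=\sum_{j\le k}|\mathsf C_j\nu_j|^2+2\sum_{j\le k}\langle\mathsf C_j\Theta_{j-1},\nu_j\rangle.$$
The second term has second moment at most $4\max_jE\|\mathsf C_j\|^2|\Theta_{j-1}|^2$. This tends to zero, because $E|\Theta_j|^2\le C$, $|\Theta_j|\prec1$ and $\mathsf M_j\simeq0$. The first term is $\approx n^{-1}\sum_{j\le k}\|\mathsf C_j\Pi\|_2^2$, and Lemma 3(a,b) gives the third limit.

The total conditional variance of the martingale is $n^{-1}\sum_k|\Pi(\varphi_0-\Theta_{k-1})|^2$. By (15), it has the stated asymptotic value, since
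$$\int_0^1(1-y)m(y)\,dy=2\sum_{j\ge3}\operatorname{tr}\mathsf S^j/j=\sigma_3^2.$$
Finally, $\Theta_k\prec n^{-1/2}$ pointwise, so the fourth moments of the increments sum to $o(1)$. The martingale central limit theorem applies (Hall and Heyde, 1980, Corollary 3.1). ∎

### S7 Proofs of the results in Section 2

**Proof of Proposition 1.** Take $x=\sqrt K\,\zeta y$, where $\zeta$ is Bernoulli with mean $1/K$ and is independent of $y\sim N(0,\Sigma)$. Then (A1) holds and $p_*=K(p+2)$.

Let the first $p-1$ coordinates of $y$ be independent standard normal. Let $y_p=\theta^Ty_{-p}+\sqrt\lambda\,\xi$, with $\xi$ an independent standard normal variable. Give $\theta$ the prior $N(0,I_{p-1}/p)$. Since $\det V=\lambda/(|\theta|^2+\lambda)$, we have $\psi\to0$ in prior probability if $\lambda=1/p$, and $\psi\to1$ if $\lambda=e^{-p^2}$.

Let $Z$ contain the vectors $y_{-p}$ of the nonzero observations as rows. Its number of rows, divided by $p$, tends to $1/(Kc)<1$. By the Bai–Yin theorem, the smallest eigenvalue of $ZZ^T/p$ is bounded away from zero with probability tending to one.

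Given $Z$ and the Bernoulli variables, the remaining coordinates have law $N(0,ZZ^T/p+\lambda I)$. On the preceding event, the Kullback–Leibler divergence between the two choices of $\lambda$ is $O(1/p)$. The total variation distance between the two mixture laws of the sample thus tends to zero. Comparing any estimator with $1/2$ gives a test between them, whose two error probabilities sum to $1-o(1)$. ∎

**Proof of Theorem 1.** Expanding the logarithms of the sample variances gives
$$\sum_l\log\frac{\hat\Sigma_{ll}}{\Sigma_{ll}}=\frac1n\sum_i(|w_i|^2-p)-\sum_{j<k}\langle\mathsf D\nu_j,\nu_k\rangle-\frac1{2n^2}\sum_{i,l}(w_{il}^4+1)+o_p(1).$$
Here each of the $p$ Taylor remainders is $\prec n^{-3/2}$. In the last sum, $w_{il}$ may be replaced by $\hat w_{il}$.

For $0\le s<1$,
$$f_1\Big(\frac s{1-s}\Big)+\frac12\Big\{\frac{s^2}{(1-s)^2}-s^2\Big\}=\frac{s^2}4+\sum_{j\ge3}\Big(1-\frac1{2j}\Big)s^j.$$
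Since $f_1(t)=t^2/4+O(t^3)$, Lemma 6 gives $\operatorname{tr}f_1(\hat N)=\beta+o_p(1)$. Combining these relations with Lemma 5,
$$\hat\ell-\ell=\sum_i\varphi(x_i)-\sum_{i<j}\mathsf A(x_i,x_j)+T+o_p(1).\tag{16}$$
Lemma 7, with $\varphi_0=0$, $\mathsf A_0=0$ and $\rho=1$, proves (2).

For the rate, apply Pinsker's inequality to the uniform distribution on $p$ points and the eigenvalues of $V/p$. It gives $\|V-I\|_1^2\le2p|\ell|$. By (F1), $\sigma_1^2\le C|\ell|$, so $\hat\ell-\ell=O_p(1+|\ell|^{1/2})$. Hence $|\min(\hat\ell,0)|^{1/2}-|\ell|^{1/2}=O_p(1)$. The function $(1-e^{-t^2})^{1/2}$ is Lipschitz, so $\hat\psi-\psi=O_p(p^{-1/2})$. ∎

**Proof of Theorem 2.** It suffices to argue along subsequences. If $\sigma_1\to\infty$, the linear terms dominate both (3) and (16), and Lyapunov's theorem applies.

Suppose that $\sigma_1$ is bounded. List the nonzero $\lambda_\alpha$ in decreasing order of modulus. We may assume that each $\lambda_\alpha$, each $\langle\varphi,\eta_\alpha\rangle$ and each $\sigma_j$ converges. Choose $\theta_n\to0$, with $\theta_n\ge1/\log n$, so slowly that $(\lambda_\alpha1\{|\lambda_\alpha|\ge\theta_n\})_\alpha$ converges in square-summable norm. Write $\mathsf A=\mathsf A'+\mathsf A''$, where $\mathsf A'$ keeps these eigenvalues. Then $\|\mathsf A''\|\to0$. Both kernels are $\prec1/n$ pointwise, since
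$$|\mathsf A'(x,x')|\le\theta_n^{-1}|\mathsf A(x,\cdot)|\,|\mathsf A(x',\cdot)|.$$

If $\lambda_\alpha$ has a nonzero limit, then $\eta_\alpha=\mathsf A\eta_\alpha/\lambda_\alpha$ is centered and $O(n^{-1/2})$ pointwise. Thus
$$\sum_{i<j}\eta_\alpha(x_i)\eta_\alpha(x_j)=\frac12\Big[\Big\{\sum_i\eta_\alpha(x_i)\Big\}^2-1\Big]+o_p(1).$$
Apply Lemma 7 with $\mathsf A_0$ a multiple of $\mathsf A''$, and with $\varphi_0$ a linear combination of $\varphi$ and finitely many such $\eta_\alpha$. By the Cramér–Wold device, the linear statistics, the double sum for $\mathsf A''$, and $T$ converge jointly to three independent Gaussian blocks.

The remaining part of $\mathsf A'$ contributes a variance that becomes arbitrarily small as more eigenfunctions are kept. This identifies the limit of (16). The same splitting gives the same limit for (3). ∎

**Proof of Theorem 3.** Put $r_i=\hat\varphi_i-\varphi(x_i)$ and $\hat h=\hat v-v^0$. Expanding $|\hat w_i|^2$ gives, with an error $\prec1/n$,
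$$r_i=a_i^T(\bar G_i-I)a_i-\hat h_i+\sum_{j\le n}(\mathsf D\nu_j)(x_i).\tag{17}$$
By Lemmas 1 and 4, $|r|=O_p(1)$, and $r$ is $\approx$ a vector whose coordinates are $\prec n^{-1/2}$. By (A3), $\sum_i\varphi(x_i)^2=\sigma_1^2+o_p(\sigma^2)$. If $\sigma_1\to\infty$, these facts and Lemma 6 already give $\hat\sigma/\sigma\to1$ in probability.

For (i), it remains to treat subsequences on which $\sigma_1$ is bounded and $\|\mathsf A\|\to0$. We first determine $r$ on $\mathcal I$. Put $g'=\sum_j\bar{\mathsf F}_j\nu_j$ and $h'=U^Tb_n\approx\hat h$, so that
$$b_n=g'-Wb_n,\qquad h'=b_n-W^Th'.$$
The restriction of $g'$ to $\mathcal I$ has norm $O(\delta^2)$. The rows of $W$ indexed by $\mathcal I$ have Frobenius norm $O(\delta^2)$, and its columns indexed by $\mathcal I$ have Frobenius norm $O(\delta)$. Hence $|(b_n)_{\mathcal I}|\prec\delta^2$ and $|h'_{\mathcal I}|\prec\delta$.

Let $h^0$ agree with $U^Tb_{n_0}$ on the first $n_0$ coordinates and vanish elsewhere. Since $|b_n-b_{n_0}|\prec\delta$, we have $|h'-h^0|\prec\delta$. For $j\le n_0<i$, Lemma 1 gives $W_{ji}=\bar{\mathsf F}_{n_0+1}(j,x_i)+O(\delta/n)$. Since $\bar{\mathsf F}_{n_0+1}^*h^0=\mathsf B_{n_0+1}^*b_{n_0}$, it follows that
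$$\sum_{i\in\mathcal I}\{h_i'+(\mathsf B_{n_0+1}^*b_{n_0})(x_i)\}^2\prec\delta^4.$$
In the other two terms of (17), the steps after $n_0$ contribute $O(\delta n^{-1/2})$ to each coordinate. Therefore
$$\sum_{i\in\mathcal I}\{r_i+\vartheta(x_i)\}^2\prec\delta^4,\qquad \vartheta=\Omega_{n_0}-\sum_{j\le n_0}\mathsf D\nu_j.$$
The function $\vartheta$ depends only on the first $n_0$ observations and is $\prec n^{-1/2}$ pointwise.

Now repeat the sampling argument of Lemma 6, with $r$ truncated at $n^{-1/2+\epsilon}$. It gives
$$|r|^2=|\vartheta|^2+o_p(1),\qquad \sum_ir_i\varphi(x_i)=-\langle\vartheta,\varphi\rangle+o_p(1).$$
For the second relation, the sampling variances are $O_p(n^{2\epsilon}/n_1)$, because $\sigma_1$ is bounded.

Let $\Theta_k$ be as in Lemma 7, with $\mathsf A_0=\mathsf A$ and $\rho=1$. We have $\langle\mathbf 1,(\mathsf S-\mathsf D)\nu_j\rangle=n^{-1/2}\varphi(x_j)$, so (13) gives $|\vartheta-\Theta_{n_0}|=o_p(1)$. By (15),
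$$\sum_i\hat\varphi_i^2=\sigma_1^2+2\sigma_2^2+\int_0^1m+o_p(1).$$
By Lemma 6, expression (4) equals
$$\sigma_1^2+\sigma_2^2+\int_0^1m-\tfrac12m(1)+\operatorname{tr}f_2(\mathsf R_1)+o_p(1).$$
An eigenvalue $s$ of $\mathsf S$ contributes to the last three terms the amount
$$\frac{2s^3}{1-s}-\frac{s^2}{(1-s)^2}+s^2+f_2\Big(\frac s{1-s}\Big)=-2\log(1-s)-2s-s^2.$$
These terms thus sum to $\sigma_3^2$. Hence $\hat\sigma/\sigma\to1$ in probability, and Theorem 2 proves (i).

For (ii), part (i) applies along subsequences with $\sigma_1\to\infty$, because $\|\mathsf A\|$ is bounded. Along subsequences with bounded $\sigma_1$, relation (16) gives $\hat\ell-\ell=O_p(1)$, so the widened interval has coverage tending to one. The last assertion is part of Lemma 6. ∎

## References

Batson, J., Spielman, D. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

Cai, T. T., Liang, T. and Zhou, H. H. (2015). Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. *J. Multivariate Anal.* 137.

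Chang, W., Kuchibhotla, A. K. and Rinaldo, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* 19.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.

Heiny, J. and Parolya, N. (2024). Log determinant of large correlation matrices under infinite fourth moment. arXiv:2112.15388.

Jiang, T. (2019). Determinant of sample correlation matrix with application. *Ann. Appl. Probab.* 29.

Jiang, T. and Yang, F. (2013). Central limit theorems for classical likelihood ratio tests for high-dimensional normal distributions. *Ann. Statist.* 41.

Li, Y., Liu, Z., Xie, J. and Zhou, W. (2026). The logarithmic law of sample correlation matrices. arXiv:2603.19800.

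Lopes, M. E., Blandino, A. and Aue, A. (2019). Bootstrapping spectral statistics in high dimensions. *Biometrika* 106.

Niu, C., Liao, Z., Ling, Z. and Mahoney, M. W. (2025). Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583.

Parolya, N., Heiny, J. and Kurowicka, D. (2024). Logarithmic law of large random correlation matrices. arXiv:2103.13900.

Pisier, G. (1975). Martingales with values in uniformly convex spaces. *Israel J. Math.* 20.

Saunderson, J., Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.* 33.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41.

Tomczak-Jaegermann, N. (1974). The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$. *Studia Math.* 50.

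von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. *Electron. Commun. Probab.* 24.

Wang, S. and Lopes, M. E. (2023). A bootstrap method for spectral statistics in high-dimensional elliptical models. *Electron. J. Stat.* 17.

Yang, K., Zhou, Y., Xu, W. and Beyer, K. (2025). A new multiple correlation coefficient without specifying the dependent variable. arXiv:2504.15372.

Yin, Y., Zheng, S. and Zou, T. (2023). Central limit theorem of linear spectral statistics of high-dimensional sample correlation matrices. *Bernoulli* 29.

Zhao, H. (2026). On the log determinant of sample correlation matrices under Gaussianity. arXiv:2608.00565.
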